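# The Critical Depth of the Bias Envelope in Data-Driven Wavelet Estimations for Density Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The point-wise oracle inequality of Cao and Zeng for a density derivative $f^{(d)}$ charges each resolution level with the largest bias among that level and all finer ones. This paper determines how many of those levels are needed. We use compactly supported wavelets, assume that $f$ and $f^{(d)}$ are bounded, and take the $L^p$-risk on an interval, with $1<p<\infty$ and $(2d+1)p>2$. The oracle is evaluated on a slightly larger interval. If only the next $k$ levels are retained, the same estimator still matches the oracle, up to a constant factor and the bias at level $2k$. A lower bound for all estimators shows that this doubling is optimal. On Besov balls of large enough radius, and for regular enough wavelets, we find up to an additive constant the least $k$ for which the remainder can be dropped. For $f^{(d)}\in B^s_{\infty,q}$ it is $(4s+2d+1)^{-1}\log_2(n/\ln n)$, whereas a point-wise inequality needs at least $(2s+2d+1)^{-1}\log_2 n-O(\ln\ln n)$ levels.

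**Keywords** Wavelet · Density derivative · Oracle inequality · Lower bound · Besov space

**Mathematics Subject Classification** 42C40 · 62G07 · 62G20

## 1 Introduction

Modes, slopes and inflection points of a distribution are read from the derivatives of its density. Let $X_1,\dots,X_n$ be i.i.d. observations with an unknown density $f$, and let $g:=f^{(d)}$ be the function to be estimated. Prakasa Rao [16] introduced linear wavelet estimators for this problem, and Liu and Wang [14] studied $L^p$-risks on Besov spaces.

When the regularity of $g$ varies, the amount of smoothing should depend on the point. Lepski, Mammen and Spokoiny [12] chose a kernel bandwidth point by point and integrated the resulting oracle inequality. Goldenshluger and Lepski [7] developed this approach for densities, and Lepski and Willer [13] for deconvolution. Cao and Zeng [2] gave a wavelet version for density derivatives. In each of these inequalities the bias enters through a supremum which ranges over all finer scales. We call this supremum the *bias envelope*.

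Some modification of the bias is to be expected. For positive kernels and the $L^1$-risk, Devroye and Lugosi [5] proved that no data-based variable bandwidth competes with the best one. To our knowledge, it has not been determined how much of the envelope is necessary.

This paper answers that question for the setting of [2]. We keep only $k$ finer levels in the envelope and call $k$ its *depth*. A similar truncation of the selection rule is known as a look-ahead in inverse problems [1]. Here the rule is left unchanged, and it is the oracle that becomes stronger. For $1<p<\infty$, $(2d+1)p>2$ and compactly supported wavelets, we first prove that depth $k$ controls the $L^p$-risk down to level $2k$. We then show that no estimator does essentially better. Finally, we find the critical depth on Besov balls and compare it with the depth needed at a single point.

### 1.1 Wavelets and Function Spaces

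Let $\varphi\in C^t(\mathbb R)$, $t\ge d$, be a real, compactly supported, orthonormal scaling function with wavelet $\psi$. The facts in this subsection are standard [4, 9]. After an integer shift, both functions are supported in $[0,\Lambda]$ and

$$\varphi=\sqrt2\sum_{i=0}^{\Lambda}h_i\varphi(2\cdot-i),\qquad \psi=\sqrt2\sum_{i=0}^{\Lambda}\tilde h_i\varphi(2\cdot-i),$$

where $h_0h_\Lambda\neq0$ and $\tilde h_i=(-1)^ih_{\Lambda-i}$. The even shifts of the two filters form an orthonormal basis of $l^2(\mathbb Z)$.

Put $\varphi_{jm}:=2^{j/2}\varphi(2^j\cdot-m)$, and let $P_j$ be the orthogonal projection onto their span $V_j$. It reproduces polynomials of degree at most $t$, and

$$|P_jv(x)|\lesssim 2^j\int_{|y-x|\le\Lambda2^{-j}}|v(y)|\,dy\lesssim\mathcal Mv(x),\tag{1.1}$$

where $\mathcal M$ is the uncentered Hardy–Littlewood maximal operator.

A *cell of level $l$* is an interval $[m2^{-l},(m+1)2^{-l})$. We write $S_{lm}:=2^{-l}[m,m+\Lambda]$, and call the index $m$ *active* on a cell $Q$ of level $l$ if $Q\subset S_{lm}$.

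For $0<s<t$ and $r,q\in[1,\infty]$, the Besov norm satisfies

$$\|v-P_jv\|_r\lesssim2^{-js}\|v\|_{B^s_{r,q}},\qquad \|v-P_jv\|_\infty\lesssim2^{-j(s-1/r)}\|v\|_{B^s_{r,q}}\quad(\text{if } s>1/r).\tag{1.2}$$

Moreover, for $0<b\le1$,

$$\|v\|_{B^s_{r,q}}\lesssim b^{-s}\big(\|v\|_r+b^t\|v^{(t)}\|_r\big).\tag{1.3}$$

For functions supported in a fixed bounded interval, $\|v\|_{B^{s+d}_{r,q}}\sim\|v^{(d)}\|_{B^s_{r,q}}$.

Let $\mathcal F$ be the set of densities supported in $[-T,T]$ with $\|f\|_\infty\vee\|f^{(d)}\|_\infty\le M$. The Besov class of [2] is

$$\mathcal B:=\{f\in\mathcal F:\ \|f\|_{B^{s+d}_{r,q}}\le M\}.$$

Fix non-degenerate compact intervals $I_0\Subset I\Subset(-T,T)$, where $\Subset$ means inclusion in the interior. The risk of an estimator $\tilde g$ is

$$\mathcal R(\tilde g,f):=\big(E_f\|\tilde g-f^{(d)}\|^p_{L^p(I_0)}\big)^{1/p}.$$

Constants, including those hidden in $\lesssim$ and $\sim$, may depend on the wavelet, the intervals and the fixed parameters. They never depend on $n$, $f$ or the depth. The sample size is assumed to be large.

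### 1.2 Our Results

Put

$$\nu:=d+\tfrac12,\qquad \sigma:=\Big(\frac{\lambda\ln n}{n}\Big)^{1/2},\qquad \tau_j:=\sigma2^{j\nu},\qquad J:=\Big\lfloor\frac1{2\nu}\log_2\frac n{\ln n}\Big\rfloor,$$

and $\mathcal H:=\{0,\dots,J\}$. Here $\lambda$ is a sufficiently large constant. Note that $\tau_J\sim1$. The linear estimators are

$$\hat g_j:=\sum_m\Big\{\frac{(-1)^d}{n}\sum_{i=1}^n\varphi_{jm}^{(d)}(X_i)\Big\}\varphi_{jm}.$$

The estimator of [2] is $\hat g(x):=\hat g_{\hat j(x)}(x)$, where $\hat j(x)$ minimizes

$$\max_{l\in\mathcal H}\big[|\hat g_{j\wedge l}(x)-\hat g_l(x)|-\tau_{j\wedge l}-\tau_l\big]_++2\tau_j$$

over $j\in\mathcal H$. Write $\Delta_l:=g-P_lg$ and

$$\mathfrak M(x):=\min_{j\in\mathcal H}\Big\{\max_{j\le l\le J}|\Delta_l(x)|+\tau_j\Big\}.$$

Theorem 1.2 and Proposition 2.1 of [2] state that $|\hat g-g|\le5\mathfrak M+5\aleph_n$, where $E\aleph_n(x)^p\lesssim\sigma^p$ uniformly in $x$ and $f\in\mathcal F$. Since $\mathfrak M\ge\sigma$, they give

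$$\mathcal R(\hat g,f)\lesssim\|\mathfrak M\|_{L^p(I_0)}.\tag{1.4}$$

For an integer $k\ge0$, define the *oracle of depth $k$* by

$$\mathfrak m_k(x):=\min_{j\in\mathcal H}\Big\{\max_{j\le l\le j+k}|\Delta_l(x)|+\tau_j\Big\},\qquad \mathcal O_k(f):=\|\mathfrak m_k\|_{L^p(I)}.$$

These quantities increase with $k$, and $k=0$ corresponds to the true bias. All four theorems assume

$$1<p<\infty\quad\text{and}\quad\nu p>1.\tag{1.5}$$

Thus every $p\in(1,\infty)$ is allowed when $d\ge1$, and every $p\in(2,\infty)$ when $d=0$.

**Theorem 1.1** *For every $f\in\mathcal F$ and every $k\ge0$,*

$$\mathcal R(\hat g,f)\lesssim\mathcal O_k(f)+\|g-P_{2k}g\|_{L^p(I)}.$$

**Remark 1.1** With $P_k$ in place of $P_{2k}$, the inequality follows directly from (1.4) and the maximal theorem. The new point is the doubling, which requires no smoothness and costs no logarithm. For $2k=J$ the remainder is the bias of the finest estimator, a term which also appears in the global inequalities of [10].

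The next theorem shows that the level $2k$ cannot be improved. Infima are taken over all estimators.

**Theorem 1.2** *Let $M$ be sufficiently large. There are $c,C>0$ such that, for all integers $k\ge0$ and $K$ with $\max\{2k+C,\ C\ln\ln n\}\le K\le J$,*

$$\inf_{\tilde g}\sup_{f\in\mathcal F}\frac{\mathcal R(\tilde g,f)}{\mathcal O_k(f)+\|g-P_Kg\|_{L^p(I)}}\ge c\,2^{c(K-2k)}.$$

To describe when the remainder can be dropped, let

$$\gamma:=\nu+\Big(2s-\frac1r\Big)_+\Big(1\wedge\frac rp\Big)+2\Big(s-\frac1r\Big)_+\Big(1-\frac rp\Big)_+,\qquad k^*:=\frac1{2\gamma}\log_2\frac n{\ln n}.$$

**Theorem 1.3** *Let $0<s<t$ and $r,q\in[1,\infty]$. There are $c,C>0$ with the following properties.*

(i) *If $k\ge k^*+C$, then $\mathcal R(\hat g,f)\lesssim\mathcal O_k(f)$ for every $f\in\mathcal B$.*

(ii) *If $M$ is sufficiently large and $0\le k\le k^*-C$, then*

$$\inf_{\tilde g}\sup_{f\in\mathcal B}\frac{\mathcal R(\tilde g,f)}{\mathcal O_k(f)}\ge c\,2^{c(k^*-k)}.$$

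**Remark 1.2** The estimator $\hat g$ uses none of $s,r,q,k$, so it attains the critical depth on all these balls at once. For $s\le1/(2r)$ we have $k^*=J+O(1)$, and the envelope of [2] cannot be shortened by more than a bounded number of levels. For $s>1/(2r)$, the fraction $\nu/\gamma<1$ of the levels is necessary and sufficient.

The last theorem shows that the gain comes from integration. Put

$$k^\circ:=\frac{\log_2(n/\ln n)}{2(s-1/r)_++2d+1}.$$

**Theorem 1.4** *Let $0<s<t$, $r,q\in[1,\infty]$, and let $M$ be sufficiently large. There is $C>0$ such that, for $0\le k\le k^\circ-C$,*

$$\inf_{\tilde g}\ \sup_{f\in\mathcal B\cap C^d}\ \sup_{x\in I_0}\frac{(E_f|\tilde g(x)-g(x)|^p)^{1/p}}{\mathfrak m_k(x)}\gtrsim\frac{2^{\nu(k^\circ-k)}}{\sqrt{\ln n}}.$$

**Remark 1.3** The ratio $k^*/k^\circ$ is a constant smaller than one whenever $s>1/(2r)$. For $r=\infty$,

$$2^{k^*}=\Big(\frac n{\ln n}\Big)^{\frac1{4s+2d+1}},\qquad 2^{k^\circ}=\Big(\frac n{\ln n}\Big)^{\frac1{2s+2d+1}}.$$

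**Remark 1.4** We do not treat $p=1$, the case $d=0$ with $p\le2$, or wavelets with unbounded support. The exponents $c$ in the lower bounds are not optimized.

## 2 Some Lemmas and Propositions

Fix an interval $I_1$ with $I_0\Subset I_1\Subset I$. Fix also a density $f_0\in C^\infty$, supported in $[-T,T]$, which is a positive constant near $I$. Throughout, $j_0$ is a fixed integer such that $2^{-j_0}$ is sufficiently small compared with $|I_0|$ and with the gaps between these nested intervals.

The first lemma is a form of local linear independence, which goes back to Lemarié and Malgouyres [11] and Meyer [15]. See [8] for related estimates on sets of positive measure. We include a proof for completeness.

**Lemma 2.1** *Let $\chi\in\{\varphi,\psi\}$, $0<c\le1$ and $v=\sum_ma_m\chi(2^l\cdot-m)$. If $Q$ is a cell of level $l$ and $F\subset Q$ satisfies $|F|\ge c|Q|$, then*

$$\sup_Q|v|+\max_{m\text{ active on }Q}|a_m|\le C(c)\sup_F|v|.$$

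**Proof** We may take $Q=[0,1)$ and a finite sum. By compactness of the unit sphere of active coefficients, it suffices to show that these coefficients are zero whenever $v$ vanishes on a subset of $Q$ of positive measure.

The restrictions of $V_0$ to $Q$ form a finite-dimensional space, on which the $L^1$ and $L^\infty$ norms are equivalent. Hence a non-zero restriction is non-zero on a fixed proportion of $Q$. By scaling and Lebesgue's density theorem, $v$ therefore vanishes on a whole subcell of $Q$. For large $j$, the coefficients $\langle v,\varphi_{jm}\rangle$ active on some cell of level $j$ in $Q$ are then all zero.

It remains to pass from a cell to its parent. Suppose that $c_i=\sum_ma_mh_{i-2m}$ vanishes for $i_0-\Lambda<i\le i_0$. These are the indices active on $[i_0/2,(i_0+1)/2)$. Split $(c_i)$ into its parts $c^-$ and $c^+$ on the two sides of this gap.

No shift of $\tilde h$ meets both parts. So each part is orthogonal to all even shifts of $\tilde h$, and is a finite combination of even shifts of $h$. Since $h_0h_\Lambda\ne0$, the indices in these two combinations satisfy $2m+\Lambda\le i_0-\Lambda$ and $2m\ge i_0+1$, respectively. None of them is active on the parent cell.

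The argument is symmetric in $h$ and $\tilde h$. Iterating it, with $\tilde h$ in the last step if $\chi=\psi$, proves the lemma. □

Fix $u\in(1,p)$ and $D:=4\Lambda+4$. Let $DQ$ denote the interval concentric with $Q$ and $D$ times as long. For $v\in L^p(\mathbb R)$, put

$$W_v:=(\mathcal M|v|^u)^{1/u},\qquad \omega_v(Q):=\sup_{S\supset Q}\Big(\frac1{|S|}\int_S|v|^u\Big)^{1/u},$$

where $S$ runs over intervals. Then $\omega_v(Q)\le W_v$ on $Q$, and $\|W_v\|_p\lesssim\|v\|_p$. Also, $\omega_v(Q)\sim\omega_v(Q')$ if the cells have comparable lengths and lie at distance $O(|Q|)$.

Part (i) below is the usual Kolmogorov estimate for the weights of Coifman and Rochberg [3]. Part (ii) completes a set of cells to a tree, as is customary in tree-structured estimation [6].

**Lemma 2.2** (i) *For measurable $F\subset Q$,*

$$\int_FW_v\lesssim(|F|/|Q|)^{1-1/u}\,|Q|\,\omega_v(Q).$$

(ii) *Fix $c>0$. Let $\mathcal T$ consist of the cells $Q$, of any level $l\ge0$, for which $DQ$ contains a cell $Q'$ of level $l'\ge l$ with $\omega_v(Q')>c\tau_{l'}$. Then*

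$$\sum_{Q\in\mathcal T}\tau_{l}^p|Q|\lesssim\|v\|_p^p.$$

**Proof** On $Q$ we have $W_v^u\le\mathcal M(|v|^u1_{3Q})+C\omega_v(Q)^u$. The weak type $(1,1)$ inequality gives

$$|\{x\in Q:W_v(x)>y\,\omega_v(Q)\}|\lesssim y^{-u}|Q|,\qquad y>0.$$

Integrating the minimum of this bound and $|F|$ proves (i).

For (ii), a given $Q'$ accounts for $O(1)$ cells at each level $l\le l'$. Since $\nu p>1$, we have $\sum_{l\le l'}\tau_l^p2^{-l}\lesssim\tau_{l'}^p|Q'|$. The whole sum is therefore bounded by a constant times

$$\int\sum_{l'}\tau_{l'}^p1_{\{W_v>c\tau_{l'}\}}\lesssim\|W_v\|_p^p.\qquad\square$$

Now let $f\in\mathcal F$ and $k\ge j_0$. Let $j(x)$ be the smallest minimizer in the definition of $\mathfrak m_k(x)$, and set

$$A:=\{x:j(x)\le k\},\qquad e:=\Delta_k,\qquad \Delta^*:=\sup_{l\ge2k}|\Delta_l|,\qquad \mathfrak n:=(\mathfrak m_k+\Delta^*)1_{I_1}.$$

A window $[j,j+k]$ contains the level $k$ if $j\le k$, and reaches beyond $2k$ otherwise. Hence, for $x\in I_1$, we have $\tau_{j(x)}\le\mathfrak m_k(x)$ and

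$$|e(x)|\le\mathfrak m_k(x)\quad(x\in A),\qquad\quad \sup_{l\ge j(x)}|\Delta_l(x)|\le\mathfrak n(x)\quad(x\notin A).\tag{2.1}$$

For $l\ge k$, we have $\Delta_l=e-P_le$ and

$$P_{l+1}e-P_le=\sum_mb_{lm}\psi(2^l\cdot-m),\qquad b_{lm}:=2^l\int e(y)\psi(2^ly-m)\,dy.$$

Write $W:=W_{\mathfrak n}$ and $\omega:=\omega_{\mathfrak n}$. Let $c_0\in(0,1)$ be a constant to be chosen, and put $c_1:=2^{-\nu-1}c_0$. A cell $Q$ of level $l\ge k$ is called

- *heavy* if $\omega(Q)>c_1\tau_l$;
- *free* if $DQ\subset I_1$ and $DQ$ contains no heavy cell of level at least $l$;
- *pure* if $|Q\setminus A|\le c_0|Q|$, and *impure* otherwise.

The choice of $D$ ensures the following property:

$$\text{if }Q\text{ is free, so is every strictly shorter cell within distance }\Lambda|Q|\text{ of }Q.\tag{2.2}$$

**Lemma 2.3** *Let $Q$ be a free impure cell of level $l$. Then $l>k$, and the following hold with constants depending on $c_0$.*

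(i) *If $k\le i\le l+1$ and $\tau_i\ge2\omega(Q)/c_0$, then $\sup_Q|P_ie-P_le|\lesssim\omega(Q)$. This applies in particular to $i=l-1$.*

(ii) *If $Q\subset S_{l-1,m}$, then $|b_{l-1,m}|\lesssim\omega(Q)$.*

**Proof** By Markov's inequality, the set

$$F:=\{y\in Q\setminus A:\ \mathfrak n(y)\le2\omega(Q)/c_0\}$$

has measure at least $c_0|Q|/2$. If $\tau_i\ge2\omega(Q)/c_0$, then $k<j(y)\le i$ on $F$. By (2.1), $|\Delta_{i'}|\le2\omega(Q)/c_0$ on $F$ for all $i'\ge i$. Since $Q$ is not heavy, $i=l-1$ is admissible, and so $l>k$.

The function $P_ie-P_le=\Delta_l-\Delta_i$ lies in $V_l$ if $i\le l$. It is a sum of wavelets of level $l$ if $i=l+1$. Lemma 2.1 gives (i) in both cases. For (ii), apply Lemma 2.1 to $\Delta_{l-1}-\Delta_l$ on the parent of $Q$, with the same set $F$. □

The following proposition is the main step. It shows that the projections of $e$ are small on free pure cells, even when $e$ is large on a neighbouring cell.

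**Proposition 2.1** *For a sufficiently small constant $c_0$,*

(i) *$\sup_Q|P_le|\lesssim\omega(Q)$ for every free pure cell $Q$ of level $l$;*

(ii) *$|e|\lesssim\mathfrak m_k$ on every free cell of level $k$.*

**Proof** Let $\Gamma$ be the supremum of $\sup_Q|P_le|/\omega(Q)$ over all free pure cells. It is finite, because $e$ is bounded and $\omega(Q)\ge\sigma$. In this proof $C_0$ denotes constants that may depend on $c_0$, and $C$ denotes constants that do not.

Fix a free pure cell $Q$ of level $l$, a point $y\in Q$ and $j\ge l$. Among the cells containing $y$ with levels in $[l,j]$, let $Q'$ be the shortest pure one. The shorter ones are free and impure. Summing Lemma 2.3(i) over them, and using that they are not heavy, we get

$$|P_je(y)|\le\Gamma\omega(Q')+C_0\tau_j1_{\{j>l\}}.\tag{2.3}$$

For $y\notin A$, take $j=j(y)\vee l$. Then (2.1) and (2.3) give $|e(y)|\le C_0\mathfrak n(y)+\Gamma W(y)$. For $y\in A$, we have $|e(y)|\le\mathfrak n(y)$. Lemma 2.2(i) with $F=Q\setminus A$ now shows that every free pure cell satisfies

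$$\frac1{|Q|}\int_Q|e|\le\big(C_0+Cc_0^{1-1/u}\Gamma\big)\omega(Q).\tag{2.4}$$

Choose $l_0$ with $2^{l_0}\ge2\Lambda+1$. There is a cell $Q^\circ\subset Q$ of level $l+l_0$ whose active scaling functions are all supported in the closure of $Q$. Hence

$$\sup_{Q^\circ}|P_{l+l_0}e|\le\frac C{|Q|}\int_Q|e|.\tag{2.5}$$

On $Q^\circ$, the difference $P_{l+l_0}e-P_le$ involves only the $l_0\Lambda$ coefficients $b_{im}$ with $l\le i<l+l_0$ and $Q^\circ\subset S_{im}$. Divide such a support into $2\Lambda$ cells of level $i+1$. They are free by (2.2), and their $\omega$-values are at most $C\omega(Q)$.

If one of these cells is impure, Lemma 2.3(ii) gives $|b_{im}|\le C_0\omega(Q)$. If all are pure, we apply (2.4) to each of them. In both cases,

$$|b_{im}|\le\big(C_0+Cc_0^{1-1/u}\Gamma\big)\omega(Q).$$

Together with (2.4) and (2.5), this gives a bound of the same form for $|P_le|$ on $Q^\circ$. Lemma 2.1 with $c=2^{-l_0}$ extends it to $Q$, with a constant independent of $c_0$. Thus

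$$\Gamma\le C_0+Cc_0^{1-1/u}\Gamma,$$

and (i) follows once $Cc_0^{1-1/u}\le1/2$.

A free cell of level $k$ is pure by Lemma 2.3. On such a cell, (2.3) gives $|P_je|\lesssim\tau_j$ for all $j\ge k$, since $Q'$ is not heavy. For $y\notin A$, it follows that

$$|e(y)|\le|\Delta_{j(y)}(y)|+|P_{j(y)}e(y)|\lesssim\mathfrak m_k(y).$$

For $y\in A$, this is (2.1). □

The lower bounds use a plateau which the coarse projections do not see.

**Lemma 2.4** *There are constants $l_1\in\mathbb N$ and $c_2\in(0,1)$ with the following property. For each $k\ge0$, there is a function $G_k$ supported in an interval of length $O(2^{-k})$ in $I_0$, and equal to one on an interval $U_k$ of length $c_22^{-k}$, such that*

$$P_jG_k=0\quad(j\le j_0+k),\qquad P_jG_k=G_k\quad(j\ge j_1:=j_0+k+l_1).$$

*Moreover, $\|G_k\|_\infty\lesssim1$ and $\|G_k\|_{B^s_{r,q}}\lesssim2^{k(s-1/r)}$ for $0<s<t$.*

**Proof** The kernel of $P_0$ is bounded, so $1_UP_01_U$ has norm less than one on $L^2(U)$ for a short interval $U$. Hence there is $\phi\in L^2(U)$, extended by zero, with $\phi-P_0\phi=1$ on $U$.

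Put $G:=P_{l_1}(\phi-P_0\phi)$. This function has compact support, belongs to $V_{l_1}$ and satisfies $P_0G=0$. For large $l_1$ it equals one on the middle half of $U$. Take $G_k:=G(2^{j_0+k}\cdot-m)$ with a suitable integer $m$, and use (1.3). □

We now cut narrow holes in the plateau. The oracle uses a coarse level inside the holes and a finer level outside them, but the sample does not reveal their exact positions. Put $\varrho:=\min\{1/p,1-1/p\}$.

**Proposition 2.2** *Let $M$ be sufficiently large. There are $C,z_0>0$ for which the following holds. Let $0\le k\le J-C$, $0<z\le z_0$, and let $1\le N\le2^k$ be an integer. Set*

$$w:=z2^{-2k},\qquad 0<a\le\min\{1,n^{-1/2}w^{-\nu}\},\qquad R:=a(Nw)^{1/p}.$$

*Then there is a finite family $\mathcal G\subset\mathcal F$ such that*

(i) $\inf_{\tilde g}\max_{f\in\mathcal G}\mathcal R(\tilde g,f)\gtrsim R$;

(ii) *$\mathcal O_k(f)\lesssim\tau_k2^{-k/p}+Rz^\varrho$ for $f\in\mathcal G$;*

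(iii) *$\|\Delta_K\|_{L^p(I)}\lesssim Rz^{1/p}$ for $f\in\mathcal G$ and $2^{-K}\le zw$;*

(iv) *$\mathcal G\subset\mathcal B$, provided that $0<s<t$ and $a(zw)^{-s}(Nw)^{1/r}\le1$.*

**Proof** Divide $[0,1]$ into $2^{d+1}$ equal intervals, numbered from zero. On each, place a translate of one smooth bump with values in $[0,1]$. The bump equals one except within relative distance $z/4$ of the endpoints, and its $t$-th derivative is $O(z^{-t})$.

Let $\chi_0$ and $\chi_1$ be the sums of the bumps whose numbers have even and odd binary digit sum, respectively. This is the classical Prouhet–Thue–Morse partition. The function $\chi_0-\chi_1$ is a $(d+1)$-fold difference of one bump, so its moments of orders $0,\dots,d$ vanish.

Divide $U_k$ into $N$ equal blocks with left endpoints $x_i$. For $\iota\in\{0,1\}^N$, put

$$\Xi_\iota:=\sum_{i=1}^N\chi_{\iota_i}\Big(\frac{\cdot-x_i}{c_2w}\Big),\qquad \Phi_\iota:=G_k-\Xi_\iota+P_{j_0}\Xi_\iota.$$

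The function $\Phi_\iota$ is uniformly bounded and supported in $I$, and $P_{j_0}\Phi_\iota=0$. It is therefore orthogonal to polynomials of degree at most $d$. So its $d$-fold primitive $\Phi_\iota^{(-d)}$ is supported in $I$ and has integral zero. Define

$$f_\iota:=f_0+\varepsilon a\,\Phi_\iota^{(-d)}.$$

For a small constant $\varepsilon>0$ and large $M$, these are densities in $\mathcal F$ with $f_\iota\ge f_0/2$. They form the family $\mathcal G$.

(i) Let $\iota,\iota'$ differ only in coordinate $i$, and put $Z:=\Xi_\iota-\Xi_{\iota'}$. The primitive $Z^{(-d)}$ is $O(w^d)$ and is supported in an interval of length $c_2w$. Integration by parts gives $\|P_{j_0}Z\|_\infty\lesssim w^{d+1}$. Consequently,

$$n\int_I\frac{(f_\iota-f_{\iota'})^2}{f_{\iota'}}\lesssim\varepsilon^2na^2w^{2\nu}\le\varepsilon^2.$$

For small $\varepsilon$, Pinsker's inequality shows that the two sample distributions are within total variation distance $1/2$.

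On block $i$, the two $d$-th derivatives are at $L^p$-distance $\gtrsim aw^{1/p}$, provided that $z_0$ is small. Hence the two expected $p$-th power losses of any estimator on that block have sum $\gtrsim a^pw$. Averaging over $\iota$ and summing over the blocks, as in Assouad's lemma [17], proves (i).

(ii) On $I$ we have

$$\Delta_j=\begin{cases}\varepsilon a\,(G_k-\Xi_\iota+P_j\Xi_\iota),&j_0\le j\le j_0+k,\\ \varepsilon a\,(-\Xi_\iota+P_j\Xi_\iota),&j\ge j_1.\end{cases}\tag{2.6}$$

Both $j_0$ and $j_1$ belong to $\mathcal H$. Use the level $j_0$ where $\Xi_\iota=1$ and outside the support of $G_k$. Use $j_1$ elsewhere. This gives

$$\mathfrak m_k\lesssim\sigma+\tau_k1_{\operatorname{supp}G_k}+a1_{\{0<\Xi_\iota<1\}}+a\max_{j\le j_1+k}|P_j\Xi_\iota|.$$

Since $\nu p>1$, the first two terms have $L^p(I)$-norm $\lesssim\tau_k2^{-k/p}$. The third has norm $\lesssim Rz^{1/p}$.

For the last term, let $Y$ be the union of the disjoint intervals $[x_i,x_i+c_22^{-2k})$. Each carries $\Xi_\iota$-mass at most $z$ times its length. Since $2^{-j}\gtrsim2^{-2k}$ for $j\le j_1+k$, (1.1) yields $|P_j\Xi_\iota|\lesssim z\,\mathcal M1_Y$. The last term thus has norm $\lesssim az|Y|^{1/p}\lesssim Rz^{1-1/p}$.

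(iii) For small $z_0$ we have $K\ge j_1$. By (2.6), $|\Delta_K|\lesssim a$ on $I$. It vanishes at points of $I$ farther than $\Lambda2^{-K}$ from $\{0<\Xi_\iota<1\}$. The remaining set has measure $O(Nzw)$.

(iv) By (1.3), $\|\Xi_\iota\|_{B^s_{r,q}}\lesssim(zw)^{-s}(Nw)^{1/r}$ and $\|P_{j_0}\Xi_\iota\|_{B^s_{r,q}}\lesssim1$. Also, $a2^{k(s-1/r)}\le1$. This is clear for $s\le1/r$, and otherwise follows from $a\le w^{s-1/r}$. Thus $\|a\Phi_\iota\|_{B^s_{r,q}}\lesssim1$, which proves (iv). □

## 3 Proofs of Theorems 1.1–1.4

**Proof of Theorem 1.1** For $l\ge2k$, we have $\Delta_l=\Delta_{2k}-P_l\Delta_{2k}$. By (1.1) and the maximal theorem,

$$\Big\|\sup_{l\ge(2k)\vee j_0}|\Delta_l|\Big\|_{L^p(I_1)}\lesssim\|\Delta_{2k}\|_{L^p(I)}.\tag{3.1}$$

If $k<j_0$, use the level $2j_0$ in $\mathfrak M$. The result then follows from (1.4), (3.1) and $\tau_{2j_0}\lesssim\sigma\lesssim\mathcal O_k(f)$.

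Assume that $k\ge j_0$. For $x\in I_0$, let $Q_l(x)$ be the cell of level $l$ containing $x$. Let $l(x)$ be the least $l\ge k$ for which this cell is free. It exists because $\mathfrak n$ is bounded, and by (2.2) all finer cells containing $x$ are free as well. Put $\Theta(x):=\tau_{l(x)}1_{\{l(x)>k\}}$. When $l(x)>k$, the cell $Q_{l(x)-1}(x)$ is not free. Hence Lemma 2.2(ii) gives

$$\|\Theta\|_{L^p(I_0)}\lesssim\|\mathfrak n\|_p.\tag{3.2}$$

We claim that

$$\mathfrak M\lesssim W+\Theta\quad\text{almost everywhere on }I_0.\tag{3.3}$$

Outside $A$, this follows from (2.1), since $\mathfrak n\le W$ almost everywhere.

Let $x\in A$ be a density point of $A$ with $\mathfrak n(x)\le W(x)$. Let $i$ be the least level such that $i\ge l(x)$ and $\tau_i\ge2W(x)/c_0$, and take $l\ge i$. If $Q_l(x)$ is pure, Proposition 2.1(i) gives $|P_le(x)|\lesssim W(x)$.

If $Q_l(x)$ is impure, let $l'+1$ be the first level after $l$ at which the cell containing $x$ is pure. Such a level exists because $x$ is a density point. Apply Lemma 2.3(i) to $Q_{l'}(x)$, for the two levels $l$ and $l'+1$. This gives $|P_le(x)-P_{l'+1}e(x)|\lesssim W(x)$, and Proposition 2.1(i) again yields $|P_le(x)|\lesssim W(x)$.

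Since $|e(x)|\le W(x)$, we conclude that

$$\sup_{l\ge i}|\Delta_l(x)|\lesssim W(x).$$

If $i=k$, use the level $j(x)$ in $\mathfrak M(x)$. The levels from $j(x)$ to $k$ are covered by $\mathfrak m_k(x)$. If $i>k$, then $\tau_i\lesssim W(x)+\Theta(x)$. In that case use the level $i$ when $i\le J$, and the bound $\mathfrak M\lesssim1\lesssim\tau_i$ when $i>J$. This proves (3.3).

Combining (1.4) with (3.1)–(3.3), we obtain

$$\mathcal R(\hat g,f)\lesssim\|\mathfrak n\|_p\lesssim\mathcal O_k(f)+\|\Delta_{2k}\|_{L^p(I)}.\qquad\square$$

**Proof of Theorem 1.2** Apply Proposition 2.2 with

$$N=1,\qquad z=2^{k-K/2},\qquad w=2^{-k-K/2},\qquad a=n^{-1/2}w^{-\nu}.$$

Here $zw=2^{-K}$, and $a\le1$ because $w\ge2^{-J}$. If $C$ is large and $K\ge C\ln\ln n$, then

$$\frac{\tau_k2^{-k/p}}R=(\lambda\ln n)^{1/2}\,2^{-(\nu-1/p)K/2}\le2^{-(\nu-1/p)K/4}.$$

On $\mathcal G$, the denominator in the theorem is therefore at most a constant times

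$$R\,\big\{2^{-(\nu-1/p)K/4}+2^{-\varrho(K-2k)/2}\big\}.$$

The maximal risk on $\mathcal G$ is $\gtrsim R$, and the theorem follows. □

**Proof of Theorem 1.3** Write $H:=2^{-k}$. Note that $\sigma H^{-\gamma}=\sqrt\lambda\,2^{\gamma(k-k^*)}$.

(i) We show that

$$\|\Delta_{2k}\|_{L^p(I_0)}\lesssim\mathcal O_k(f).\tag{3.4}$$

This is enough, because the pair of intervals is arbitrary. Indeed, for $I_0\Subset I'\Subset I$, one applies Theorem 1.1 to $(I_0,I')$ and (3.4) to $(I',I)$.

By (1.2) and the boundedness of $g$,

$$\|\Delta^*\|_r\lesssim H^{2s},\qquad \|\Delta^*\|_\infty\lesssim H^{2(s-1/r)_+}.$$

So the normalized $L^r$-norm of $\Delta^*$ on an interval $S$ with $|S|\ge H$ is $\lesssim H^{(2s-1/r)_+}$. Use Hölder's inequality if $p\le r$, and interpolation with the uniform bound if $p>r$. In both cases,

$$\Big(\frac1{|S|}\int_S(\Delta^*)^p\Big)^{1/p}\lesssim H^{\gamma-\nu}\lesssim2^{-\gamma C}\tau_k.\tag{3.5}$$

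Shorter intervals can be enlarged to length $H$. Thus every cell $Q$ of level $l\ge k$ satisfies

$$\omega_{\Delta^*}(Q)\lesssim2^{-\gamma C}\tau_k2^{(l-k)/p}\le2^{-\gamma C}\tau_l.$$

For large $C$, Minkowski's inequality now shows that every heavy cell has $\omega_v(Q)>c_1\tau_l/2$, where $v:=\mathfrak m_k1_{I_1}$.

Let $\Omega$ be the union of the cells $Q$ of level $k$ which satisfy $DQ\subset I_1$ but are not free. Lemma 2.2(ii), applied to $v$, gives $\tau_k^p|\Omega|\lesssim\mathcal O_k(f)^p$. By (3.5), the integral of $|\Delta_{2k}|^p$ over the $\Lambda H$-neighbourhood of $\Omega$ is then $\lesssim\mathcal O_k(f)^p$.

At the other points of $I_0$, the expression $\Delta_{2k}=e-P_{2k}e$ involves only values of $e$ on free cells of level $k$. There, Proposition 2.1(ii) and (1.1) give $|\Delta_{2k}|\lesssim\mathcal Mv$ almost everywhere. This proves (3.4).

(ii) We first choose $a_0\le1$ and $1\le N\le1/H$ such that

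$$a_0H^{-2s}(NH^2)^{1/r}\le1,\qquad a_0(NH)^{1/p}\sim H^{\gamma-\nu}.\tag{3.6}$$

Direct substitution shows that the following choices work.

| Parameters | $a_0$ | $N$ |
|---|---|---|
| $s\le1/(2r)$ | $1$ | $H^{-1}$ |
| $s>1/(2r)$, $p\le r$ | $H^{2s-1/r}$ | $H^{-1}$ |
| $1/(2r)<s\le1/r$, $p>r$ | $1$ | $\lfloor H^{2sr-2}\rfloor$ |
| $s>1/r$, $p>r$ | $H^{2(s-1/r)}$ | $1$ |

Suppose first that $(1-\eta)k^*\le k\le k^*-C$, where $\eta>0$ is a small constant. Put

$$z:=(\sigma H^{-\gamma})^{1/(2s+1)},\qquad w:=zH^2,\qquad a:=a_0z^{2s}.$$

Since $k^*\le J+1$, the restrictions on $k$ and $z$ in Proposition 2.2 hold for large $C$. The first relation in (3.6) gives the condition in part (iv). The second gives

$$R\sim z^{2s+1/p}H^{\gamma-\nu+1/p}=z^{1/p-1}\tau_kH^{1/p}.$$

It remains to check the restriction on $a$. We have

$$aw^\nu\le Rw^{\nu-1/p}\sim\sigma z^{\nu-1}H^{\nu-1/p}.$$

Here $H\le2^{-(1-\eta)k^*}$ and $1\ge z\gtrsim2^{-\gamma\eta k^*}$. As $\nu>1/p$, the right side is $o(n^{-1/2})$ for small $\eta$.

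Proposition 2.2 now supplies a subfamily of $\mathcal B$ on which $\mathcal O_k\lesssim Rz^\varrho$ and the maximal risk is $\gtrsim R$. The ratio in the theorem is thus at least a constant times

$$z^{-\varrho}\sim2^{\varrho\gamma(k^*-k)/(2s+1)}.$$

For $k<(1-\eta)k^*$, use the result at depth $\lceil(1-\eta)k^*\rceil$ and the monotonicity of $\mathcal O_k$, with a smaller $c$. □

**Proof of Theorem 1.4** Put $l:=\lfloor k^\circ\rfloor$ and $a:=n^{-1/2}2^{l\nu}$, so that $a\le2^{-l(s-1/r)_+}$. For large $C$, we have $j_1\le l\le J$, and some support $S_{lm}$ lies in the interval $U_k$ of Lemma 2.4.

Fix $y_0$ with $\psi(y_0)\ne0$, and let $x:=2^{-l}(y_0+m)$. As in Proposition 2.2, for a small constant $\varepsilon$ there are densities $f_1,f_2\in\mathcal B\cap C^d$ with

$$f_1^{(d)}=f_0^{(d)}+\varepsilon aG_k,\qquad f_2^{(d)}=f_1^{(d)}-\varepsilon a\,\frac{\psi(2^l\cdot-m)}{\psi(y_0)}.$$

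Under $f_1$, we have $\Delta_j(x)=0$ for all $j\ge j_1$. Under $f_2$, we have $\Delta_j(x)=0$ for $j_0\le j\le j_0+k$. Hence $\mathfrak m_k(x)\lesssim\tau_k$ for both densities.

On the other hand,

$$n\|f_1-f_2\|_2^2\lesssim\varepsilon^2na^22^{-2l\nu}=\varepsilon^2,\qquad |f_1^{(d)}(x)-f_2^{(d)}(x)|=\varepsilon a.$$

Both densities are bounded away from zero where they differ. The two-point argument therefore shows that every estimator has point-wise risk $\gtrsim a$ under one of them. Since $a/\tau_k\sim2^{\nu(k^\circ-k)}/\sqrt{\ln n}$, the proof is complete. □
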